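# A Tight Memory–Accuracy Trade-off for Streaming Optimization Under Symmetric Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a strongly convex cost can be minimized under symmetric heavy-tailed noise, if only $S$ bits are kept from one sample to the next. This model contains finite-precision nonlinear stochastic gradient descent (SGD), for every nonlinearity and step-size. Our cost is an isotropic quadratic on $\mathbb R^d$. Our noise is a weak, unknown linear mixture of independent power-law variables with tail index $p\in(1,2)$.

First, for $d^{1+p/2}\lesssim S\le d^2$, we prove that after $T$ samples every method has, on some instance, squared error
$$\widetilde\Omega\left(\frac dT\left(\frac{d^2}{S}\right)^{2/p-1}\right).$$
The bound holds at constant confidence and for every $T\ge d$. If half of the variables also carry large outliers, it holds for all $d\le S\le d^2$. Second, we give a method that matches the bound up to logarithmic factors.

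The statistically optimal error $d/T$ therefore requires nearly quadratic memory. Every method with nearly linear memory loses a power of the dimension. In the example with outliers, this loss approaches a factor $d$ as $p\to1$.

## 1 Introduction

A method that learns on streaming data sees each sample once and passes only a small state to the next iteration. Its task is to solve
$$\operatorname*{arg\,min}_{\mathbf x\in\mathbb R^d}\ \{f(\mathbf x)\triangleq\mathbb E_\omega[\ell(\mathbf x;\omega)]\}\tag{1}$$
from one stochastic gradient per iteration. Under heavy-tailed noise, the usual choice is nonlinear SGD,
$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\alpha_t\boldsymbol\Psi\big(\nabla\ell(\mathbf x^{(t)};\omega^{(t)})\big),\tag{2}$$
where $\boldsymbol\Psi$ is a map such as sign, clipping or normalization.

Armacki et al. (2023) analyze (2) for independent, identically distributed (IID) noise with a symmetric density. For strongly convex costs they prove a high-probability rate $\mathcal O(t^{-\zeta})$, where $\zeta\in(0,1)$ depends on the dimension, noise and nonlinearity. They then compare the values of $\zeta$ for noise with independent power-law components, and find that component-wise nonlinearities can be preferable to joint clipping in high dimension.

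Later work brought the exponent of $t$ in the mean-squared error arbitrarily close to its statistical limit. This leaves the dependence on the dimension. For independent power-law components, the optimal squared error after $T$ samples has order $d/T$, and component-wise medians attain it up to logarithms. One may hope that a well-chosen nonlinearity retains this accuracy when the components are slightly mixed.

We show that none does, and that the obstacle is the streaming constraint. The error $d/T$ remains attainable, but only with about $d^2$ bits of memory. We also determine the cost of a smaller memory.

**Table 1.** Squared error for strongly convex costs under symmetric noise. The last two rows concern the instances of Section 3.1. Corollary 1 gives the range of $S$.

| Work | Methods | Type of result | Rate |
|---|---|---|---|
| Armacki et al. (2023) | Nonlinear SGD | Upper bound, high probability | $\mathcal O(t^{-\zeta})$, fixed $d$ |
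| Armacki et al. (2024b) | Nonlinear SGD | Upper bound, mean square | $\mathcal O(t^{-1+\epsilon})$, fixed $d$ |
| This paper | All $S$-bit methods | Lower bound, constant probability | $\widetilde\Omega\big(\frac dT(d^2/S)^{2/p-1}\big)$ |
| This paper | Algorithm 2 | Upper bound, high probability | $\widetilde{\mathcal O}\big(\frac dT(d^2/S)^{2/p-1}\big)$ |

**Literature review.** Nonlinear recursions under symmetric noise go back to Polyak and Tsypkin (1979). Jakovetić et al. (2023) prove convergence and asymptotic normality of (2). Armacki et al. (2024a, 2024b, 2025) remove the moment condition and sharpen the rates in $t$. Puchkin et al. (2024) exploit symmetry through medians of mini-batches. These works give upper bounds. Tao et al. (2026) separate sign SGD from SGD in their dependence on dimension, which is a comparison of two particular methods.

Memory lower bounds are known for other problems. Shamir (2014) treats sparse principal components and gives stochastic optimization problems on which linear memory is statistically suboptimal. Sharan et al. (2019) treat linear regression at high accuracy. Marsden et al. (2022), Blanchard et al. (2023) and Menart et al. (2026) prove memory–query trade-offs for convex optimization. The preprint arXiv:2612.42591 studies memory–sample trade-offs for tasks such as learning Gaussian mixtures and robust estimation. On the positive side, Diakonikolas et al. (2022) estimate a mean robustly in nearly linear memory, using order $d^2$ samples. Our setting has condition number one, IID additive noise and no adversary. We know of no earlier superlinear memory bound for locating the center of a symmetric distribution at constant confidence.

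The works closest to our proof are Wu et al. (2026) and Hadar et al. (2019). Wu et al. apply the van Trees inequality (Gill and Levit, 1995) to the state of a streaming estimator of a Gaussian mean, where nearly linear memory suffices. The Fisher information of quantized data was studied earlier by Barnes et al. (2020). Hadar et al. show that two parties who exchange $S$ bits gain only $\mathcal O(S)$ Fisher information about a correlation. We borrow this principle and prove the form that we need. The new ingredient is a multi-scale decomposition, which turns most of the score of a heavy-tailed location model into such a correlation.

**Contributions.** Our results are the following.

- We prove a lower bound for every $S$-bit streaming method (Theorem 1). It allows randomization, unlimited computation and knowledge of the horizon. The factor lost does not shrink as the stream grows.
- We give a matching method (Theorem 2). It uses the largest noise values to undo the mixing without storing the mixing matrix.
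- We bound how far the guarantees of Armacki et al. (2023) can be improved. After a weak mixing of their power-law example, every finite-precision nonlinear SGD method is suboptimal by $\widetilde\Omega(d^{(2-p)^2/(2p)})$. With additional outliers, the best nearly linear-memory method is suboptimal by $\widetilde\Theta(d^{2/p-1})$.

**Paper organization.** Section 2 defines the class of methods. Section 3 contains the lower and upper bounds. Section 4 applies them to the choice of nonlinearity, and Section 5 concludes. The Appendix collects standard facts and proves the lemmas.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_r$ the $\ell_r$ norm. Logarithms are natural. Constants $c,C>0$ depend only on $p$ and may change between lines. The dimension $d=2D$ is even and exceeds a constant depending only on $p$. We split $\mathbf x\in\mathbb R^d$ into halves $\mathbf x_1,\mathbf x_2\in\mathbb R^D$. Tildes hide logarithmic factors.

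## 2 Proposed Framework

To cover all nonlinearities at once, we restrict only the information that a method retains. The general scheme is Algorithm 1.

> **Algorithm 1: Streaming method with $S$ bits**
>
> **Require:** query maps $\mathcal Q_t$, update maps $\mathcal U_t$, initial state $M_0$.
>
> At time $t=0,\dots,T-1$:
> 1. Query $\mathbf x^{(t)}=\mathcal Q_t(M_t)$ and receive $\mathbf g^{(t)}=\nabla f(\mathbf x^{(t)})+\mathbf z^{(t)}$.
> 2. Set $M_{t+1}=\mathcal U_t(M_t,\mathbf g^{(t)})$.
>
> **Output:** $\mathbf x^{(T)}=\mathcal Q_T(M_T)$.

**Assumption 1.** The states lie in $\{0,1\}^S$, and the maps $\mathcal Q_t,\mathcal U_t$ are measurable. The maps and $M_0$ may depend on $T$, on the parameters of the problem class, and on an independent random seed.

Each gradient is received exactly, and neither the maps nor the seed count toward $S$. If numbers are stored with $b$ bits, Assumption 1 covers:

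1. *Nonlinear SGD* (2), with any time-varying nonlinearity and step-size, for $S=bd$.
2. *Momentum, iterate averaging and Adam-type methods*, for $S=\mathcal O(bd)$.
3. *Methods that keep $k$ vectors*, such as low-rank preconditioners, for $S=\mathcal O(kbd)$.

## 3 Main Results

Subsection 3.1 describes the instances, Subsection 3.2 gives the lower bound, and Subsection 3.3 gives the matching method. The lemmas are proved in Appendix C.

### 3.1 Preliminaries

Fix $p\in(1,2)$, $\kappa\in(0,1]$ and $B\ge1$. Define the densities
$$\rho(z)=\frac{p}{2(1+|z|)^{p+1}},\qquad \rho_B(z)=\frac12\rho(z)+\frac1{2B}\rho(z/B).$$
The density $\rho$ is that of Example 1 in Armacki et al. (2023), with their $\alpha=p+1$.

**Assumption 2.** The cost is $f(\mathbf x)=\frac12\|\mathbf x-\mathbf x^\star\|^2$, with $\mathbf x^\star\in[-1,1]^d$.

**Assumption 3.** The noise vectors are IID copies of $\mathbf z=(\mathbf u,\,A\mathbf u+\boldsymbol\xi)$, where $A\in\mathbb R^{D\times D}$ and $\|A\|\le\kappa$. All components of $\mathbf u,\boldsymbol\xi\in\mathbb R^D$ are independent. Those of $\mathbf u$ have density $\rho_B$, and those of $\boldsymbol\xi$ have density $\rho$.

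An *instance* is a pair $(\mathbf x^\star,A)$ as above. A method knows $p,\kappa,B$, but not the instance.

**Remark 1.** The noise is integrable and has a symmetric, everywhere positive density. Thus every instance satisfies the cost and noise assumptions of Armacki et al. (2023), with $L=\mu=1$.

We have two cases in mind. In both, $\kappa$ is an arbitrarily small constant.

**Example 1.** Let $B=1$. The noise is a vector of IID power-law variables, multiplied by a matrix within distance $\kappa$ of the identity.

**Example 2.** Let $B=\sqrt d/\kappa$. Each variable in the first half is now also inflated by the factor $B$ with probability $1/2$.

Receiving $\mathbf g^{(t)}$ is equivalent to receiving $\mathbf y^{(t)}\triangleq\mathbf x^{(t)}-\mathbf g^{(t)}=\mathbf x^\star-\mathbf z^{(t)}$. By symmetry of the noise, we may write these observations as
$$\mathbf y^{(t)}=\mathbf x^\star+\big(\mathbf u^{(t)},\,A\mathbf u^{(t)}+\boldsymbol\xi^{(t)}\big).\tag{3}$$
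Let $\psi\triangleq-\rho'/\rho$ be the score of $\rho$. It is odd, and $|\psi|\le3$.

### 3.2 Lower Bound

The local information about $\mathbf x_2^\star$ is carried by the sums $\sum_t\psi(\xi^{(t)}_j)$. Over a block of fewer than $D$ samples, the unknown terms $A\mathbf u^{(t)}$ mask the variables $\xi_j^{(t)}$. A mask can be subtracted later from a stored linear sum, but $\psi$ is far from linear.

The first lemma makes this precise, with $G$ as the mask. It writes the score, up to a small remainder, through a product $\varepsilon U$. Given side information $W$, the masked observation depends only on $\varepsilon$, and $U$ is nearly centered.

**Lemma 3.1.** Let $1\le\tau\le\sigma$, where $\tau$ is a power of two. There exist real random variables $\xi,G,U,\varepsilon$ and a random vector $W$ such that:

1. $\xi$ has density $\rho$, and $G\sim\mathcal N(0,\sigma^2)$ is independent of $(\xi,\varepsilon,U)$.
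2. $\varepsilon$ is a uniform sign independent of $(G,U,W)$, and $G+\xi$ is a function of $(W,\varepsilon)$.
3. $|U|\le C\tau^{p-1}$ and $\mathbb E\big(\mathbb E[U\mid W]\big)^2\le C\tau^{p-2}$.
4. $\psi(\xi)=\mathbb E[\varepsilon U\mid\xi]+h(\xi)$, where $\mathbb Eh(\xi)=0$ and $\mathbb Eh(\xi)^2\le C\tau^{p-2}$.

The second lemma shows that heavy tails make the masks large, even when the mixing is weak. Put $n_0\triangleq D/(216\log D)$.

**Lemma 3.2.** Let $1\le n\le n_0$, and let $X\in\mathbb R^{n\times D}$ have IID entries with density $\rho_B$. With probability at least $1-D^{-2}$,
$$XX^\top\succeq\tfrac1{18}B^2Dn^{2/p-1}I.$$

Define
$$\Gamma\triangleq\max\left\{1,\ \min\left\{\frac{d^2}{S\log d},\ (\kappa B)^p\Big(\frac d{\log d}\Big)^{1-p/2}\right\}\right\}^{2/p-1}.\tag{4}$$
If $S\ge d$, then $\Gamma\le d$. The next lemma says that the states before and after a block retain only an $\mathcal O(1/\Gamma)$ fraction of its Fisher information, even for a decoder that is given $A$.

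**Lemma 3.3.** Let $S\ge d$ and $n_0/2\le n\le n_0$. Suppose that:

- $A$ has IID $\mathcal N(0,\kappa^2/(16D))$ entries, and $\boldsymbol\theta\in\mathbb R^D$ is independent of $A$;
- $M\in\{0,1\}^S$ has an arbitrary joint law with $(\boldsymbol\theta,A)$;
- $X,\Xi\in\mathbb R^{n\times D}$ have IID entries with densities $\rho_B$ and $\rho$, respectively, and are independent of each other and of $(\boldsymbol\theta,A,M)$.

Put $Y=\mathbf 1\boldsymbol\theta^\top+XA^\top+\Xi$, and let $M'=\mathcal U(M,X,Y)\in\{0,1\}^S$ for a measurable map $\mathcal U$. Define $\mathbf F\in\mathbb R^D$ by $F_j=\sum_{i=1}^n\psi(\Xi_{ij})$. Then
$$\mathbb E\big\|\mathbb E[\mathbf F\mid\boldsymbol\theta,A,M,M']\big\|^2\le CnD/\Gamma.$$

This leads to our main result.

**Theorem 1.** Let $S\ge d$ and $T\ge d$. For every method satisfying Assumption 1, there is an instance satisfying Assumptions 2 and 3 on which
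$$\mathbb E\big[\|\mathbf x^{(T)}-\mathbf x^\star\|^{-2}\big]\le\frac{CT}{d\,\Gamma}.$$
On this instance, for every $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\|\mathbf x^{(T)}-\mathbf x^\star\|^2\ge c\beta\,\frac dT\,\Gamma.$$

**Remark 2.** The bound describes a typical run. By Jensen's inequality, it also gives mean-squared error at least $cd\Gamma/T$. For our cost it applies equally to $\|\nabla f(\mathbf x^{(T)})\|^2$ and to the optimality gap.

**Remark 3.** The factor $\Gamma$ does not depend on $T$. A long stream allows a method to learn every row of $A$ in turn, many times over, and this does not remove the loss.

**Remark 4.** The proof uses the memory bound only between blocks. It therefore also covers methods that have unlimited memory inside mini-batches of a fixed size at most $n_0$, and keep $S$ bits after each batch. For these, take $n$ to be the largest multiple of the batch size not exceeding $n_0$.

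*Proof of Theorem 1.* We use a van Trees argument with the vector field of Stein (1981). Fix the seed and draw $A$ as in Lemma 3.3. Independently, let $\mathbf x^\star=(\mathbf 0,\boldsymbol\theta)$, where the $\theta_j$ are IID with density $\cos^2(\pi z/2)$ on $[-1,1]$. The gradient $\mathbf F_0$ of the log-density of $\boldsymbol\theta$ satisfies $\mathbb E\|\mathbf F_0\|^2=\pi^2D$.

Split the stream into $N=\lceil T/n\rceil$ blocks of length $n=\lfloor n_0\rfloor$, keeping the state fixed after time $T$. Then $Nn\le2T$. Let $\mathbf F_b$ be the vector $\mathbf F$ of Lemma 3.3 for block $b\in[N]$. Let $\mathcal G_b$ be the $\sigma$-algebra generated by $\boldsymbol\theta,A,M_0,M_n,\dots,M_{bn}$.

Given $(\boldsymbol\theta,A)$, the noise blocks are independent. Prescribing the states at all block boundaries imposes a separate condition on each noise block. Hence
$$\mathbf V_b\triangleq\mathbb E[\mathbf F_b\mid\mathcal G_N]=\mathbb E[\mathbf F_b\mid\boldsymbol\theta,A,M_{(b-1)n},M_{bn}].$$
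In particular, $\mathbf V_b$ is $\mathcal G_b$-measurable, and $\mathbb E[\mathbf V_b\mid\mathcal G_{b-1}]=\mathbb E[\mathbf F_b\mid\mathcal G_{b-1}]=\mathbf 0$. So $\mathbf F_0,\mathbf V_1,\dots,\mathbf V_N$ are orthogonal. By Lemma 3.3 and $\Gamma\le d\le T$,
$$\mathcal I\triangleq\mathbb E\Big\|\mathbf F_0+\sum_{b=1}^N\mathbf V_b\Big\|^2\le\pi^2D+\frac{CNnD}{\Gamma}\le\frac{CTD}{\Gamma}.\tag{5}$$

Put $\mathbf e=\mathbf x_2^{(T)}-\boldsymbol\theta$. For $\epsilon>0$, let $Z_\epsilon=(\|\mathbf e\|^2+\epsilon)^{-1}$ and $\boldsymbol\varphi(\mathbf e)=Z_\epsilon\mathbf e$. This field is smooth and bounded, with
$$\operatorname{div}\boldsymbol\varphi\ge(D-2)Z_\epsilon,\qquad\|\boldsymbol\varphi\|^2\le Z_\epsilon.$$
Given $A$, the joint density of $\boldsymbol\theta$ and the observations is Lipschitz and compactly supported in $\boldsymbol\theta$. By (3), its logarithmic gradient in $\boldsymbol\theta$ is $\sum_{b=0}^N\mathbf F_b$. The output is a function of the observations only. Integrating by parts in $\boldsymbol\theta$, and then using that $\mathbf e$ is $\mathcal G_N$-measurable, we get
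$$(D-2)\,\mathbb EZ_\epsilon\le\mathbb E\Big\langle\boldsymbol\varphi(\mathbf e),\sum_{b=0}^N\mathbf F_b\Big\rangle=\mathbb E\Big\langle\boldsymbol\varphi(\mathbf e),\mathbf F_0+\sum_{b=1}^N\mathbf V_b\Big\rangle\le\sqrt{\mathcal I\,\mathbb EZ_\epsilon}.$$
Letting $\epsilon\downarrow0$ and using (5) gives
$$\mathbb E\|\mathbf x^{(T)}-\mathbf x^\star\|^{-2}\le\mathbb E\|\mathbf e\|^{-2}\le\frac{\mathcal I}{(D-2)^2}\le\frac{CT}{d\,\Gamma}.$$

Now average over the seed. By Fact 1(a) and Markov's inequality, $\mathbb P(\|A\|\le\kappa)\ge1/2$. The integrand is non-negative, so some $(\boldsymbol\theta,A)$ with $\|A\|\le\kappa$ satisfies the last bound with $2C$ in place of $C$. This proves the first claim. The second follows by Markov's inequality. ∎

### 3.3 Matching Upper Bound

An unusually large value of $u_l$ approximately reveals the $l$-th column of $A$. We use such values, as they arrive, to cancel the first half of a stored vector.

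Let $r\triangleq p-(p-1)/\log d\in(1,p)$. For $\xi$ with density $\rho$,
$$\mu_r\triangleq\mathbb E|\xi|^r=\int_0^\infty\frac{rz^{r-1}}{(1+z)^p}\,dz\le\frac r{p-r}\le C\log d.\tag{6}$$
The difference of two fresh observations has the form $\boldsymbol\Delta=(\mathbf v,A\mathbf v+\mathbf w)$, where $\mathbf v=\mathbf u-\mathbf u'$ and $\mathbf w=\boldsymbol\xi-\boldsymbol\xi'$. Define
$$\vartheta\triangleq(4D\,\mathbb E|v_1|^r)^{1/r},\qquad n_1\triangleq\lceil Cd\log d\rceil,$$
with $C$ sufficiently large.

An *unmixing round* reads $n_1$ independent differences $\boldsymbol\Delta^{(i)}$. For $l\in[D]$, let $i(l)$ be the first index with $|v_l^{(i)}|\ge\vartheta$, and put $i(l)=\infty$ if there is none. The round acts on $(\mathbf a,\mathbf b)\in\mathbb R^D\times\mathbb R^D$ by
$$(\mathbf a,\mathbf b)\ \mapsto\ (\mathbf a,\mathbf b)-\sum_{l:\,i(l)<\infty}\frac{a_l}{v_l^{(i(l))}}\,\boldsymbol\Delta^{(i(l))}.\tag{7}$$
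This can be computed in one pass, using a copy of $\mathbf a$ and $D$ flags. Repeating it is a randomized form of Richardson iteration.

**Lemma 3.4.** After $J$ independent rounds, the second half of $(\mathbf a,\mathbf b)$ equals
$$\mathbf b-A\mathbf a-H\mathbf a+AR\mathbf a.$$
The random matrices $H,R$ depend only on the vectors $\mathbf v,\mathbf w$ of these rounds, and $H$ changes sign when all the $\mathbf w$ change sign. For every fixed $\mathbf a$ and $j\in[D]$,
$$\mathbb E\|R\mathbf a\|_r^r\le2^{-J}\|\mathbf a\|_r^r,\qquad\mathbb E|(H\mathbf a)_j|^r\le\frac{2\|\mathbf a\|_r^r}{DB^r}.$$

We combine unmixing with the median-of-means idea of Nemirovski and Yudin (1983). All medians below are component-wise.

> **Algorithm 2: Store, unmix, take medians**
>
> **Require:** odd integers $J$ and $k$, with $37\le k\le d$. Put $m=\lceil d/k\rceil$.
>
> 1. Read $N_1=\lfloor T/(2J)\rfloor$ groups of $J$ observations. Let $\widehat{\mathbf x}_1$ be the average of the group medians of their first halves.
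> 2. An *epoch* consists of the following steps.
>    - Store $k$ averages, each of $m$ fresh observations, and subtract $(\widehat{\mathbf x}_1,\mathbf 0)$ from each.
>    - Apply the same $J$ rounds (7) to all $k$ vectors.
>    - Return the median of their second halves.
> 3. Run $N_2=\lfloor T/(2J(km+2n_1J))\rfloor$ groups of $J$ epochs. Let $\widehat{\mathbf x}_2$ be the average of the group medians.
>
> **Output:** $\mathbf x^{(T)}=(\widehat{\mathbf x}_1,\widehat{\mathbf x}_2)$.

**Theorem 2.** Let $\beta\in(0,1)$ and $\Lambda=\log(dTB/\beta)$. Suppose that $S\ge Cd\Lambda^3$ and $T\ge Cd\Lambda^3$. For suitable $J$ and $k$, Algorithm 2 has an implementation satisfying Assumption 1 such that, on every instance, with probability at least $1-\beta$,
$$\|\mathbf x^{(T)}-\mathbf x^\star\|^2\le C\Lambda^8\,\frac dT\,\max\Big\{1,\frac{d^2}S\Big\}^{2/p-1}.$$

**Remark 5.** The method explains the exponent. Unmixing takes about $d$ samples, and only $k\approx S/d$ vectors can wait for it. Each waiting vector therefore summarizes $m\approx d^2/S$ samples. Their average has squared scale $m^{2/p-2}$ rather than $m^{-1}$, which is a loss of $m^{2/p-1}$. In the range of Corollary 1 below, Theorem 1 shows that no other encoding does better by more than logarithmic factors.

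*Proof of Theorem 2.* Take an odd $J\in[C_0\Lambda,2C_0\Lambda]$, where $C_0$ is a sufficiently large constant. We first work in exact arithmetic.

Let $\mathbf e=\mathbf x_1^\star-\widehat{\mathbf x}_1$. Since $\mathbb P(|u_l|>1)\le3/4$, Fact 5 and a union bound give
$$\|\mathbf e\|_\infty\le\sqrt{J/N_1}\le2J/\sqrt T\le d^{-1/2},\tag{8}$$
except with probability $\beta/4$. Condition on such an $\mathbf e$.

In an epoch, a stored vector starts as $(\mathbf e+\bar{\mathbf u},\ \mathbf x_2^\star+A\bar{\mathbf u}+\bar{\boldsymbol\xi})$, where bars denote averages of $m$ copies. By Lemma 3.4, its second half ends as
$$\mathbf x_2^\star-A\mathbf e+\big(\bar{\boldsymbol\xi}-H\bar{\mathbf u}-H\mathbf e\big)+AR(\mathbf e+\bar{\mathbf u}).\tag{9}$$
The norm of the last term has $r$-th moment at most $C2^{-J}dB^2\log d$. There are at most $T$ stored vectors over the whole run. By Markov's inequality, all these terms have norm at most $1/T$, except with probability $\beta/4$. Medians and averages are 1-Lipschitz in the maximum norm. We may therefore omit the last term of (9), at a cost of $1/T$ per component.

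Fix $j\in[D]$. The error of an epoch in component $j$, relative to $\mathbf x_2^\star-A\mathbf e$, is now
$$Z=\operatorname{med}(\eta_1,\dots,\eta_k)-(H\mathbf e)_j,$$
where $\eta_i$ is the value of $\bar\xi_j-(H\bar{\mathbf u})_j$ for the $i$-th stored vector. These errors are IID across epochs. They are symmetric, since changing the signs of all $\boldsymbol\xi$ in an epoch changes the signs of both $\bar{\boldsymbol\xi}$ and $H$.

By Fact 4 and Lemma 3.4, $\mathbb E|\eta_i|^r\le3m^{1-r}\mu_r$. Set
$$a_0=(24m^{1-r}\mu_r)^{1/r}\le Cm^{1/p-1}\log d,$$
where we used (6), $m\le d$ and $1/r-1/p\le1/\log d$. Applying Markov's inequality twice shows that $\mathbb P(|\eta_i|\le a_0\mid H)\ge1/2$, with probability at least $3/4$ over $H$.

Fix such an $H$. The $\eta_i$ are then IID, and by Fact 1(c) they have a symmetric unimodal density. Thus, for $y=6/\sqrt k\le1$,
$$\mathbb P(\eta_i>ya_0\mid H)\le\frac12-\frac y4.$$
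By Hoeffding's inequality, their median exceeds $ya_0$ in modulus with probability at most $2e^{-ky^2/8}<1/4$.

Lemma 3.4 also gives $\mathbb P(|(H\mathbf e)_j|>8\|\mathbf e\|_\infty)\le1/4$. Adding the three failure probabilities, we obtain $\mathbb P(|Z|>\delta)\le3/4$ for
$$\delta=6a_0/\sqrt k+8\|\mathbf e\|_\infty\le CJm^{1/p-1}k^{-1/2}.$$
The last step uses (8) and $m^{1/p-1}k^{-1/2}\ge(mk)^{-1/2}\ge(2d)^{-1/2}$.

An epoch reads at most $CdJ^2$ samples, so $N_2\ge cT/(dJ^3)$. By Fact 5, except with probability $\beta/4$, the averaged medians of the errors $Z$ are at most $\delta\sqrt{J/N_2}$ in modulus for all $j$. Hence
$$\|\mathbf x^{(T)}-\mathbf x^\star\|^2\le4\|\mathbf e\|^2+\frac{3D\delta^2J}{N_2}+\frac{3D}{T^2}\le CJ^6\,\frac dT\,m^{2/p-1}.$$

Appendix D implements the method with $C_2(k+J)dJ^2$ bits, for a constant $C_2$. This changes each output component by at most $1/T$, except with probability $\beta/4$. Choose $k$ as the largest odd integer not exceeding $\min\{d,S/(2C_2dJ^2)\}$. The condition on $S$ ensures that $k\ge37$ and that the state fits in $S$ bits. Finally, $m\le CJ^2\max\{1,d^2/S\}$, which gives the claim. ∎

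## 4 Analytical Study

We now combine the bounds and apply them to nonlinear SGD. Let $\mathcal R(S,T)$ be the infimum of all $\epsilon$ for which some $S$-bit method has squared error at most $\epsilon$, with probability at least $3/4$, on every instance.

**Corollary 1.** Let $\Lambda=\log(4dTB)$ and $T\ge Cd\Lambda^3$. If
$$\max\big\{Cd\Lambda^3,\ d^{1+p/2}(\kappa B)^{-p}\big\}\le S\le d^2,$$
then
$$\frac c{\log d}\cdot\frac dT\Big(\frac{d^2}S\Big)^{2/p-1}\le\mathcal R(S,T)\le C\Lambda^8\cdot\frac dT\Big(\frac{d^2}S\Big)^{2/p-1}.$$

*Proof.* In this range the first term attains the minimum in (4). Apply Theorems 1 and 2 with $\beta=1/4$. ∎

Table 2 lists the resulting rates. Its first row follows by applying Fact 5 to $\mathbf y_1$ and $\mathbf y_2-A\mathbf y_1$, with $A$ built into the update maps.

**Table 2.** Best squared error multiplied by $T$, for constant $\kappa$, up to logarithmic factors.

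| Mixing | Memory | Example 1 | Example 2 |
|---|---|---|---|
| Known | $d$ | $d$ | $d$ |
| Unknown | $d^2$ | $d$ | $d$ |
| Unknown | $d^{1+p/2}\le S\le d^2$ | $d(d^2/S)^{2/p-1}$ | $d(d^2/S)^{2/p-1}$ |
| Unknown | $d\le S\le d^{1+p/2}$ | at least $d^{1+(2-p)^2/(2p)}$ | $d(d^2/S)^{2/p-1}$ |

Consider (2) with polylogarithmically many bits per component. Suppose it satisfies a guarantee of the form
$$\|\mathbf x^{(T)}-\mathbf x^\star\|^2\le\frac{K(d)\log(e/\beta)}{T}\quad\text{with probability at least }1-\beta$$
on all instances. This is the form of the last-iterate bound of Armacki et al. (2023), with the best possible exponent $\zeta=1$. For any nonlinearity and step-size, Theorem 1 forces
$$K(d)=\widetilde\Omega\big(d^{1+(2-p)^2/(2p)}\big)\ \text{ in Example 1},\qquad K(d)=\widetilde\Omega\big(d^{2/p}\big)\ \text{ in Example 2}.$$
Their experiments use $p=1.05$. For this tail index, the losses relative to $d/T$ are at least about $d^{0.43}$ and $d^{0.90}$, respectively.

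Heavy tails are essential here. If the components of $\mathbf u$ and $\boldsymbol\xi$ had variance $\mathcal O(1)$, the running mean would attain mean-squared error $\mathcal O(d/T)$ for every admissible $A$, while storing one vector.

## 5 Conclusion

Under symmetric heavy-tailed noise, memory limits the accuracy of streaming optimization even for an isotropic quadratic. A weak unknown mixing of independent components makes nearly quadratic memory necessary for the optimal error. In the range of Corollary 1, a budget of $S$ bits costs a factor $(d^2/S)^{2/p-1}$, up to logarithms, and no choice of nonlinearity avoids this cost.

Two questions remain open. In Example 1, our bounds do not match for $S\ll d^{1+p/2}$. Also, the lower bound applies to any class of mixing matrices containing ours, whereas the upper bound uses their block-triangular form.

## Appendix A. Introduction

Appendix B states the standard facts that we use. Appendix C proves Lemmas 3.1–3.4. Appendix D counts the bits needed by Algorithm 2.

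## Appendix B. Useful Facts

**Fact 1.** We use three published results.

(a) (Davidson and Szarek, 2001.) If $A\in\mathbb R^{D\times D}$ has IID $\mathcal N(0,s^2)$ entries, then $\mathbb E\|A\|\le2s\sqrt D$.

(b) (Tropp, 2012.) Let $Z_l$ be independent $n\times n$ matrices with $0\preceq Z_l\preceq I$ and $\sum_l\mathbb EZ_l=\mu I$. Then $\mathbb P\big(\lambda_{\min}(\sum_lZ_l)\le\mu/2\big)\le ne^{-\mu/8}$.

(c) (Wintner, 1938.) A convolution of symmetric unimodal distributions on $\mathbb R$ is symmetric and unimodal.

**Fact 2.** Let $\boldsymbol\varepsilon$ be a vector of independent uniform signs, and let $M'$ be a function of $\boldsymbol\varepsilon$ with at most $2^S$ values. Then $\mathbb E\|\mathbb E[\boldsymbol\varepsilon\mid M']\|^2\le2S\log2$.

*Proof.* Consider a value of $M'$ with probability $q>0$ and conditional mean $\boldsymbol\mu$. Jensen's inequality gives
$$e^{\|\boldsymbol\mu\|^2}\le q^{-1}\mathbb Ee^{\langle\boldsymbol\mu,\boldsymbol\varepsilon\rangle}\le q^{-1}e^{\|\boldsymbol\mu\|^2/2}.$$
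So $\|\boldsymbol\mu\|^2\le2\log(1/q)$. Average this bound, and use that $M'$ has entropy at most $S\log2$. ∎

**Fact 3.** Let $\mathbf v$ have independent centered entries, each lying in an interval of length $2\lambda$. Let $Q^s$, $s\in\{0,1\}^S$, be fixed matrices with $0\preceq Q^s\preceq I$ and $\operatorname{tr}Q^s\le2S\log2$. Then
$$\mathbb E\max_s\mathbf v^\top Q^s\mathbf v\le8\lambda^2S\log2.$$

*Proof.* We linearize with an independent standard Gaussian vector $\mathbf g$, as in Hsu et al. (2012). For $Q=Q^s$, Hoeffding's lemma gives
$$\mathbb Ee^{\mathbf v^\top Q\mathbf v/(4\lambda^2)}=\mathbb Ee^{\langle Q^{1/2}\mathbf g,\mathbf v\rangle/(\sqrt2\lambda)}\le\mathbb Ee^{\mathbf g^\top Q\mathbf g/4}=\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}\le2^S.$$
Sum over $s$ and apply Jensen's inequality. ∎

**Fact 4** (von Bahr and Esseen, 1965)**.** If $r\in[1,2]$ and $Z'$ is conditionally symmetric given $Z$, then $\mathbb E|Z+Z'|^r\le\mathbb E|Z|^r+\mathbb E|Z'|^r$.

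*Proof.* Use $\frac12(|x+y|^r+|x-y|^r)\le(x^2+y^2)^{r/2}\le|x|^r+|y|^r$. ∎

**Fact 5.** Let $Z$ be symmetric with $\mathbb P(|Z|>\delta)\le3/4$, and let $J$ be odd. Split $NJ$ independent copies of $Z$ into $N$ groups of size $J$. The average of the group medians has modulus at most $\delta\sqrt{J/N}$, except with probability $4Ne^{-J/32}$.

*Proof.* Since $\mathbb P(Z>\delta)\le3/8$, Hoeffding's inequality shows that each median leaves $[-\delta,\delta]$ with probability at most $2e^{-J/32}$. The medians clipped to this interval are independent and centered. By Hoeffding's inequality again, their average exceeds $\delta\sqrt{J/N}$ in modulus with probability at most $2e^{-J/2}$. ∎

## Appendix C. Missing Proofs

We start with the decomposition of the score. The idea is to fit increasingly smoothed copies of $\rho$ underneath $\rho$, and to let the sign $\varepsilon$ choose between two neighboring copies.

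*Proof of Lemma 3.1.* For $l\ge0$, let $k_l(z)=2^{-l-1}e^{-|z|/2^l}$. Define
$$\nu_0=\rho,\qquad\nu_{l+1}=\nu_l*k_l,\qquad\psi_l=-\nu_l'/\nu_l.$$
Since $|\rho'|\le3\rho$ and $|k_l'|\le2^{-l}k_l$, we have
$$|\psi_l|\le3\cdot2^{-l}.\tag{10}$$

We first show that
$$\sum_{l\ge0}2^{-lp}\nu_l\le C\rho.\tag{11}$$
For $l\ge1$, write $\nu_l=\rho*g_l$, where $g_l=k_0*\dots*k_{l-1}$. Let $Z$ have density $k_0*\dots*k_{l-2}$, with $Z=0$ if $l=1$. Then
$$\mathbb Ee^{\pm Z/2^{l-1}}\le\prod_{j\ge1}(1-4^{-j})^{-1}\le\frac32,$$
and so $g_l(z)=\mathbb Ek_{l-1}(z-Z)\le\frac32\,2^{-l}e^{-2|z|/2^l}$. In the convolution $\rho*g_l$ at $z$, one of the two arguments has modulus at least $|z|/2$. Therefore
$$\nu_l(z)\le\rho(z/2)+\tfrac32\,2^{-l}e^{-|z|/2^l}.$$
We have $\rho(z/2)\le8\rho(z)$. Moreover,
$$\sum_{l\ge0}2^{-l(p+1)}e^{-|z|/2^l}\le C(1+|z|)^{-p-1}.$$
To see this, bound the exponential by $1$ when $2^l\ge1+|z|$, and by $C(2^l/(1+|z|))^4$ otherwise, and sum the two geometric series. This proves (11).

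Choose $q_l=c_02^{-lp}$, with $c_0=c_0(p)>0$ so small that $\sum_lq_l\nu_l\le\rho/10$. Write $\tau=2^L$. As $q_l\le4q_{l+1}$,
$$\rho_*\triangleq\rho-\sum_{l<L}q_l(\nu_l+\nu_{l+1})\ge\rho/2.$$

Draw a level $\ell$ and variables $\gamma,\gamma',U$ as follows.

- For each $0\le l<L$, with probability $2q_l$, set $\ell=l$. Draw $\gamma\sim\nu_l$ and $\gamma'\sim k_l$ independently, and put $U=\psi_l(\gamma)/q_l$.
- With the remaining probability, set $\ell=-1$. Draw $\gamma$ with density proportional to $\rho_*$, and put $\gamma'=U=0$.

Draw a uniform sign $\varepsilon$ and $G\sim\mathcal N(0,\sigma^2)$, independently of each other and of these variables. Define
$$\xi=\gamma+\gamma'\,\mathbb 1\{\varepsilon=-1\},\qquad W=(\ell,\ \gamma',\ G+\gamma).$$
The density of $\xi$ is $\sum_{l<L}q_l(\nu_l+\nu_{l+1})+\rho_*=\rho$. The rest of claims 1 and 2 is immediate from the construction.

For claim 3, (10) gives $|U|\le C\tau^{p-1}$. Conditionally on $\ell=l\ge0$, integration by parts gives, for smooth compactly supported $g$,
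$$\mathbb E[\psi_l(\gamma)g(G+\gamma)]=\mathbb E[g'(G+\gamma)]=\sigma^{-2}\,\mathbb E[Gg(G+\gamma)].$$
Thus $\mathbb E[\psi_l(\gamma)\mid G+\gamma]=\sigma^{-2}\mathbb E[G\mid G+\gamma]$, which has second moment at most $\sigma^{-2}$. Given the level, $\gamma'$ is independent of $(\gamma,G)$. Hence
$$\mathbb E\big(\mathbb E[U\mid W]\big)^2\le\sum_{l<L}\frac{2q_l}{q_l^2\sigma^2}\le\frac{C\tau^p}{\sigma^2}\le C\tau^{p-2}.$$

For claim 4, let $g$ be bounded and measurable. Since $\nu_l'*k_l=\nu_{l+1}'$, the contributions of the levels telescope:
$$\mathbb E[\varepsilon Ug(\xi)]=\sum_{l<L}\int(-\nu_l'+\nu_l'*k_l)\,g=\int(\nu_L'-\rho')\,g.$$
So $\mathbb E[\varepsilon U\mid\xi]=\psi(\xi)-h(\xi)$, with $h=-\nu_L'/\rho$. We have $\mathbb Eh(\xi)=-\int\nu_L'=0$. Finally, (10) and $q_L\nu_L\le\rho$ give
$$\mathbb Eh(\xi)^2=\int\frac{\psi_L^2\nu_L^2}{\rho}\le\frac{9}{\tau^2q_L}\le C\tau^{p-2}.\qquad∎$$

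*Proof of Lemma 3.2.* Let $\mathbf c_l\in\mathbb R^n$ be the columns of $X$, and put $a=Bn^{1/p}$. Each entry has modulus at least $a$ with probability at least $\frac12(1+n^{1/p})^{-p}\ge1/(8n)$. Thus
$$q\triangleq\mathbb P(\|\mathbf c_l\|\ge a)\ge1-e^{-1/8}>1/9.$$
Set $Z_l=\mathbb 1\{\|\mathbf c_l\|\ge a\}\,\mathbf c_l\mathbf c_l^\top/\|\mathbf c_l\|^2$. The law of $\mathbf c_l$ is invariant under sign changes and permutations of its entries, so $\mathbb EZ_l=(q/n)I$.

By Fact 1(b), $\sum_lZ_l\succeq\frac D{18n}I$, except with probability $ne^{-D/(72n)}\le D^{-2}$. The claim follows from $XX^\top\succeq a^2\sum_lZ_l$. ∎

We next bound the information retained from one block.

*Proof of Lemma 3.3.* Put
$$\sigma^2=\frac{\kappa^2B^2n^{2/p-1}}{288},\qquad\chi=\min\Big\{\frac{nD}S,\ \sigma^p\Big\}.$$
Since $n$ has order $d/\log d$, we have $\Gamma\le C\max\{1,\chi\}^{2/p-1}$. If $\chi<1$, the claim follows from $\mathbb E\|\mathbf F\|^2\le9nD$. Otherwise, let $\tau$ be the largest power of two with $\tau^p\le\chi$. Then
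$$1\le\tau\le\sigma,\qquad S\tau^p\le nD,\qquad\tau^{p-2}\le C/\Gamma.\tag{12}$$

By Jensen's inequality, we may add $X$ to the conditioning. The matrices $X$ that violate Lemma 3.2 contribute at most $9nD\cdot D^{-2}\le9nD/\Gamma$. From now on, fix an $X$ that satisfies it.

*Step 1: a coupling.* The columns of $XA^\top$ are independent centered Gaussian vectors, with covariance $\frac{\kappa^2}{16D}XX^\top\succeq\sigma^2I$. Hence $XA^\top$ has the law of $P+G$, where $G$ has IID $\mathcal N(0,\sigma^2)$ entries and $P$ is an independent Gaussian matrix.

We generate the variables in the following order. First draw, independently, $\boldsymbol\theta$, $P$, and an $n\times D$ array of IID copies $(\Xi_{ij},G_{ij},U_{ij},\varepsilon_{ij},W_{ij})$ of the variables in Lemma 3.1. Then use fresh randomness to draw $(A,M)$ from its conditional law given $\boldsymbol\theta$ and $XA^\top=P+G$.

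Since $\boldsymbol\theta$ and $A$ are independent, $(\boldsymbol\theta,A,M)$ has the required law. By Lemma 3.1(1), it is independent of $(\Xi,\varepsilon,U)$. The coupling therefore realizes the setting of the lemma.

Let $\mathcal W$ be the $\sigma$-algebra generated by $(\boldsymbol\theta,P,W)$. By Lemma 3.1(2):

- $Y=\mathbf 1\boldsymbol\theta^\top+P+(G+\Xi)$ is determined by $\mathcal W$ and $\varepsilon$;
- $\varepsilon$ is independent of $(\mathcal W,U,A,M)$.

*Step 2: splitting the score.* Put $\bar U_{ij}=\mathbb E[U_{ij}\mid W_{ij}]$ and $\widetilde U=U-\bar U$. Write $\varepsilon_j,\widetilde U_j\in\mathbb R^n$ for the $j$-th columns. Let $\mathcal G$ be generated by $(\boldsymbol\theta,A,M,M')$.

These four variables are functions of $(\boldsymbol\theta,A,M,\Xi)$. By Step 1 and Lemma 3.1(4),
$$\mathbb E[\varepsilon_{ij}U_{ij}\mid\boldsymbol\theta,A,M,\Xi]=\psi(\Xi_{ij})-h(\Xi_{ij}).$$
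Consequently,
$$\mathbb E[F_j\mid\mathcal G]=\mathbb E\Big[\sum_ih(\Xi_{ij})+\sum_i\varepsilon_{ij}\bar U_{ij}+\langle\varepsilon_j,\widetilde U_j\rangle\ \Big|\ \mathcal G\Big].\tag{13}$$
Each of the first two sums has independent centered terms. By Lemma 3.1(3) and (4), each has second moment at most $Cn\tau^{p-2}$.

*Step 3: the memory bound.* For each $s\in\{0,1\}^S$, define
$$\mu^s=\mathbb E[\varepsilon\mid\mathcal W,\ \mathcal U(s,X,Y)],\qquad Q_j^s=\mathbb E[\mu_j^s(\mu_j^s)^\top\mid\mathcal W].$$
Jensen's inequality gives $0\preceq Q_j^s\preceq\mathbb E[\varepsilon_j\varepsilon_j^\top]=I$. Given $\mathcal W$, the variable $\mathcal U(s,X,Y)$ is a function of $\varepsilon$ with at most $2^S$ values. So Fact 2 gives $\sum_j\operatorname{tr}Q_j^s\le2S\log2$.

Let $\mathcal H\supseteq\mathcal G$ be generated by $(\mathcal W,U,A,M,M')$. Since $\varepsilon$ is independent of $(\mathcal W,U,A,M)$, we have $\mathbb E[\varepsilon\mid\mathcal H]=\mu^M$. Applying Jensen's inequality and then averaging over $\varepsilon$, we obtain
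$$\sum_j\mathbb E\big(\mathbb E[\langle\varepsilon_j,\widetilde U_j\rangle\mid\mathcal G]\big)^2\le\sum_j\mathbb E\langle\mu_j^M,\widetilde U_j\rangle^2=\mathbb E\sum_j\widetilde U_j^\top Q_j^M\widetilde U_j\le\mathbb E\max_s\sum_j\widetilde U_j^\top Q_j^s\widetilde U_j.$$
The maximum over $s$ accounts for everything that the incoming state $M$ may know about $A$.

Given $\mathcal W$, the block-diagonal matrices $\operatorname{diag}(Q_1^s,\dots,Q_D^s)$ are fixed. The entries of $\widetilde U$ are then independent and centered, and lie in intervals of length $C\tau^{p-1}$. By Fact 3, the last expectation is at most $CS\tau^{2p-2}$.

Combining this with (13) and (12) gives
$$\mathbb E\|\mathbb E[\mathbf F\mid\mathcal G]\|^2\le C\big(nD\tau^{p-2}+S\tau^{2p-2}\big)\le CnD\tau^{p-2}\le CnD/\Gamma.\qquad∎$$

It remains to analyze the unmixing rounds.

*Proof of Lemma 3.4.* With probability $1/4$, both terms of $v_1=u_1-u_1'$ come from the scaled part of $\rho_B$. Together with Fact 4, this gives
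$$\tfrac14B^r\,\mathbb E|w_1|^r\le\mathbb E|v_1|^r\le2B^r\mu_r.\tag{14}$$
In particular, $\vartheta/B\le(Cd\log d)^{1/r}$. By symmetry and $p/r\le1+1/\log d$,
$$\mathbb P(|v_1|\ge\vartheta)\ge\tfrac12\mathbb P(|u_1|\ge\vartheta)\ge\tfrac14(1+\vartheta/B)^{-p}\ge\frac c{d\log d}.$$
The choice of $n_1$ therefore ensures $\mathbb P(i(l)=\infty)\le1/4$.

Let $(\mathbf a',\mathbf b')$ be the result of one round. Interpret terms with $i(l)=\infty$ as zero. By (7),
$$a_j'=a_j\mathbb 1\{i(j)=\infty\}-\sum_{l\ne j}a_l\frac{v_j^{(i(l))}}{v_l^{(i(l))}}.$$
Given the sequence $(v_j^{(i)})_i$, the terms of the sum are independent and symmetric. For $l\ne j$, the index $i(l)$ is independent of that sequence. Fact 4 yields
$$\mathbb E|a_j'|^r\le\frac{|a_j|^r}4+\|\mathbf a\|_r^r\,\frac{\mathbb E|v_1|^r}{\vartheta^r}=\frac{|a_j|^r}4+\frac{\|\mathbf a\|_r^r}{4D}.$$
Write $\mathbf a'=R_1\mathbf a$. Summing over $j$ gives $\mathbb E\|R_1\mathbf a\|_r^r\le\frac12\|\mathbf a\|_r^r$.

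Next, (7) gives $\mathbf b'-A\mathbf a'=\mathbf b-A\mathbf a-H_1\mathbf a$, where
$$(H_1\mathbf a)_j=\sum_la_l\frac{w_j^{(i(l))}}{v_l^{(i(l))}}.$$
Given all the $\mathbf w^{(i)}$, these terms are independent and symmetric. By Fact 4 and (14),
$$\mathbb E|(H_1\mathbf a)_j|^r\le\|\mathbf a\|_r^r\,\frac{\mathbb E|w_1|^r}{\vartheta^r}\le\frac{\|\mathbf a\|_r^r}{DB^r}.$$

For $J$ rounds, the stated formula holds with
$$R=R_J\cdots R_1,\qquad H=\sum_{s=1}^JH_sR_{s-1}\cdots R_1.$$
The $R_s$ depend only on the vectors $\mathbf v$, and the $H_s$ are linear in the vectors $\mathbf w$. This proves the sign property. Independence of the rounds gives the bound on $R$. Each summand of $(H\mathbf a)_j$ is symmetric given the earlier rounds, so Fact 4 gives
$$\mathbb E|(H\mathbf a)_j|^r\le\sum_{s\ge1}2^{-(s-1)}\frac{\|\mathbf a\|_r^r}{DB^r}=\frac{2\|\mathbf a\|_r^r}{DB^r}.\qquad∎$$

## Appendix D. Further Derivations

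We verify the finite-precision claim used in Theorem 2. Algorithm 2 stores:

- $k$ working vectors and copies of their first halves;
- one previous observation and $D$ flags;
- at most $J$ vectors awaiting a median;
- two running sums.

These amount to $\mathcal O((k+J)d)$ numbers. Loop counters are unnecessary, since the update maps may depend on time.

Put $K=dTB/\beta$. Each of the $dT$ variables $u_l^{(t)},\xi_l^{(t)}$ exceeds $8K$ in modulus with probability at most $\beta/(8dT)$. Thus, except with probability $\beta/8$, all entries of all observations and differences are at most $K^3$ in modulus.

Round each stored number to a multiple of $\epsilon_0=K^{-C_1J}$. A difference of observations is then computed with entrywise error at most $\epsilon_0$. The variables $v_l^{(i)}$ have densities bounded by $1$. Hence, except with probability $4dT\epsilon_0\le\beta/8$, none has modulus within $\epsilon_0$ of $\vartheta$.

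On these two events, the exact and rounded runs select the same indices $i(l)$. All divisors in (7) have modulus at least $\vartheta\ge1$, where the last inequality follows from (14) and $\mathbb E|w_1|^r\ge\mu_r\ge1/4$.

Suppose that a round starts with exact entries bounded by $Z\ge1$ and rounding error at most $\epsilon\le1$. By (7), during and after the round the corresponding bounds are $K^CZ$ and $K^C(\epsilon+Z\epsilon_0)$. Each epoch starts with $Z\le K^C$ and $\epsilon\le K^C\epsilon_0$, and has $J$ rounds. Medians do not increase entrywise errors, and each running sum has at most $T$ terms.

It follows that all stored numbers are bounded by $K^{C'J}$, and that the two outputs differ entrywise by at most $K^{C'J}\epsilon_0$. Here $C'$ does not depend on $C_1$. Taking $C_1=C'+1$ makes this difference at most $1/T$. If a number overflows its range, the implementation outputs zero; this does not occur on the two events above.

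Each number takes $\mathcal O(J\log K)=\mathcal O(J^2)$ bits. The state therefore has at most $C_2(k+J)dJ^2$ bits, as claimed.
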